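\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\pds}[1]{\widetilde{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Arbitrary Optimal Policies and Diagonal Thresholds for Delay-Sensitive Energy Harvesting Sensors on Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy harvesting sensor with an unbounded packet buffer decides in each slot whether to spend one energy packet on a transmission over a lossy Markov channel. We ask what structure is shared by the policies that minimize its discounted backlog. We show that (i) every transmit-or-idle table on a finite rectangle of states with at least two data packets and two energy packets is uniquely optimal in one state of some Markov channel, for suitable Bernoulli arrival rates and a suitable discount factor; (ii) on every Markov channel, given a large enough battery, a policy with thresholds along diagonal strips of the buffer-battery plane matches the optimum of a link whose success probabilities are scaled by $(1-\epsilon)^3$, up to a number of packets that depends only on $\epsilon$, the strip width and the smallest positive success probability; and (iii) on a band of diagonals, any Lipschitz threshold curve is approximately forced on all near-optimal policies by some instances. In particular, there are instances with battery size $N$ on which battery thresholds (or backlog thresholds) exceed the optimal backlog by $\Omega(N)$ packets, while diagonal thresholds exceed it by $O(\sqrt N\log N)$.
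\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy and carries delay-sensitive data must weigh a transmission now against a possibly better use of the same energy later. The optimal decision depends on the backlog, the battery level and the channel, and a table of all such decisions is expensive for a small device to store or learn. Designers therefore look for structure that holds whatever the traffic, harvesting and channel statistics are. The usual candidate is a threshold: transmit when the battery is full enough, or when the queue is long enough.

One line of work proves such results for related models. Monotone optimal policies are known for queues with an average delay or power constraint~\cite{djonin}. They are also known for harvesting devices that choose between two power levels~\cite{aprem}, select data by importance~\cite{michelusi}, or adapt their compression~\cite{zordan}. Sharma, Mastronarde and Chakareski~\cite{smc} formulated the delay-sensitive energy harvesting scheduling (DSEHS) problem, which combines a queue, a battery and random packet losses. They studied monotonicity, convexity and submodularity of its value function, and later built approximation and learning algorithms on these properties~\cite{smc2,smc3}. These results leave open the shape of the optimal policy itself.

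Other work indicates that a queue and a battery interact in a more complicated way. Closest to this paper, Sayedana and Mahajan~\cite{sayedana} consider a harvesting transmitter that chooses how many packets to send. They give examples in which the optimal policy is not monotone in the queue or battery state and outperforms the best monotone policy. Zhang and Lau~\cite{zhang} use a continuous-time approximation to obtain closed-form power control. Neither work determines how irregular an optimal policy can be, or which simple class of policies remains adequate on all Markov channels.

We address both questions for the DSEHS problem with an unbounded buffer and unit transmission energy. We prove the following.
\begin{itemize}
\item \emph{Optimal policies can be arbitrary.} Take any table of actions on a finite rectangle of states with backlog and battery level at least two. For small Bernoulli arrival rates and a matching discount factor, the table is uniquely optimal in one state of some Markov channel (Theorem~\ref{thm:any}). The success probabilities can be arbitrarily close to those of an on-off channel, for which greedy transmission is optimal.
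\item \emph{Diagonal thresholds nearly suffice.} On every Markov channel, if the battery is large enough, thresholds along diagonal strips match the optimum of a slightly less reliable link up to an additive term (Theorem~\ref{thm:diag}). This term does not depend on the battery size, the discount factor, the arrival distributions or the channel's transition matrix.
\item \emph{The threshold curve can have any Lipschitz shape.} On a band of diagonals, each such curve is approximately forced on all near-optimal policies by suitable large-battery instances (Theorem~\ref{thm:curve}). As a result, battery thresholds and backlog thresholds can each lose a constant fraction of the optimal cost, however large the battery (Corollary~\ref{cor:axis}).
\end{itemize}

Theorem~\ref{thm:any} is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio~\cite{boldrin}, who obtain arbitrary optimal policies by choosing the reward function. Here the cost is fixed to be the backlog, and the table is encoded in the channel. The mechanism is the value of the information in an acknowledgment; Radner and Stiglitz~\cite{radner} showed in another setting that the value of information creates non-concavities. The proof of Theorem~\ref{thm:diag} draws on fluid relaxations and their modification near a boundary~\cite{meyn,chen}, on smoothing by infimal convolution~\cite{moreau}, and on resource augmentation~\cite{kp}.

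Sections~\ref{sec:model} and~\ref{sec:problem} describe the model and the scheduling problem. Section~\ref{sec:structure} contains the structural results, Section~\ref{sec:perf} compares classes of threshold policies, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Wireless Sensor Model}\label{sec:model}

We use the model of~\cite{smc} with an unbounded packet buffer and one energy packet per transmission. None of the effects below can therefore be attributed to buffer overflow or to a transmission costing several energy packets. The state in slot $n$ consists of the backlog $b^n\in\{0,1,\ldots\}$, the battery level $e^n\in\{0,\ldots,N_e\}$ and the channel state $h^n$. The sensor observes the state and then idles ($a^n=0$) or transmits ($a^n=1$). Transmitting requires $b^n\ge1$ and $e^n\ge1$.

\subsection{Channel model}
The channel is a finite Markov chain with transition probabilities $P^h(h'|h)$. A transmission in state $h$ succeeds with probability $p(h)$, independently of everything else, and the sensor learns the outcome. We write $f^n\in\{0,1\}$ for the number of packets delivered in slot $n$, and $p_{\min}$ for the smallest positive value of $p(h)$. A state with $p(h)=0$ is an \emph{outage} state.

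\subsection{Energy harvesting model}
The harvests $u^n$ are i.i.d.\ bounded non-negative integers, and
\[ e^{n+1}=\min(e^n-a^n+u^n,N_e). \]

\subsection{Traffic model}
The data arrivals $l^n$ are i.i.d.\ bounded non-negative integers, and
\[ b^{n+1}=b^n-f^n+l^n. \]
The channel, harvest and data processes are mutually independent. We call them the \emph{exogenous} processes.

\section{The Delay-Sensitive Energy Harvesting Scheduling Problem}\label{sec:problem}

For a discount factor $\gamma\in(0,1)$, a policy $\pi$ and an initial state $(b,e,h)$, let
\[ V^\pi(b,e,h)=\E\sum_{n\ge0}\gamma^nb^n,\qquad J^\pi=(1-\gamma)V^\pi . \]
Thus $J^\pi$ is a discounted average backlog, measured in packets. We write $V^*$ and $J^*$ for the minima over all policies, which may be randomized and history dependent. A stationary deterministic policy attains them~\cite{puterman}. The \emph{greedy} policy transmits whenever it can and $p(h)>0$.

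\subsection{Post-Decision State Based Dynamic Programming}
For a function $W(b,e)$ and $r\in[0,1]$, define
\[
T_rW(b,e)=\begin{cases} rW(b-1,e-1)+(1-r)W(b,e-1), & b\ge1,\ e\ge1,\\ W(b,e), & \text{otherwise,}\end{cases}
\qquad M_rW=\min(W,T_rW).
\]
In terms of the post-decision state (PDS) value function $\pds V^*$, the Bellman equations are
\begin{align}
\pds V^*(b,e,h)&=\gamma\,\E\,V^*\big(b+l,\min(e+u,N_e),h'\big),\label{eq:pds}\\
V^*(\cdot,\cdot,h)&=b+M_{p(h)}\pds V^*(\cdot,\cdot,h).\label{eq:bell}
\end{align}

\section{Structural Properties}\label{sec:structure}

We first define the policy classes that we compare and the quantity that determines the optimal action. Section~\ref{sec:values} then describes the value functions that can be produced by choosing the channel. Section~\ref{sec:exact} uses them to realize arbitrary optimal policies, and Section~\ref{sec:approx} treats near-optimal policies.

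\begin{definition}[Axis thresholds]
A stationary deterministic policy is a \emph{battery threshold policy} if its action is non-decreasing in $e$ for each $(b,h)$. It is a \emph{backlog threshold policy} if its action is non-decreasing in $b$ for each $(e,h)$.
\end{definition}

A transmission moves $(b,e)$ by $-(p(h),1)$ on average, so it preserves the mean of $b-p(h)e$. This suggests placing thresholds along lines on which that quantity is roughly constant.

\begin{definition}[Diagonal thresholds]
Fix a width $m\ge1$ and slopes $s(h)$. In channel state $h$, \emph{strip} $j\in\mathbb Z$ consists of the pairs $(b,e)$ with $jm\le b-s(h)e<(j+1)m$. A \emph{diagonal threshold policy} has one threshold $\tau_h(j)\in\{1,\ldots,N_e,\infty\}$ per strip. In strip $j$ it transmits if and only if $b\ge1$ and $e\ge\tau_h(j)$.
\end{definition}

\begin{definition}[Advantage]
The \emph{advantage} of $W$ at success probability $p$ is $W-T_pW$.
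\end{definition}

By~\eqref{eq:bell}, transmitting is uniquely optimal in channel state $h$ where the advantage of $\pds V^*(\cdot,\cdot,h)$ at $p(h)$ is positive. Idling is uniquely optimal where it is negative.

\subsection{Properties of Attainable Value Functions}\label{sec:values}

Call $W$ \emph{monotone} if it is non-decreasing in $b$ and non-increasing in $e$. The first part of the next lemma is from~\cite[Lemmas 4 and 5]{smc}. We use no other result of that paper.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $V^*(\cdot,\cdot,h)$ is monotone, and so are its finite-horizon versions.
\item Let $W$ be monotone with $T_rW\le W$. Then $T_{r'}W\le W$ for all $r'\ge r$. Moreover, $T_rW'\le W'$ holds for $W'=T_rW$, and for $W'(b,e)=W(b+l,\min(e+u,N_e))$ with any fixed $l,u\ge0$.
\end{enumerate}
\end{lemma}

Suppose that every $p(h)$ is either $0$ or $p$. By Lemma~\ref{lem:basic}, value iteration preserves the inequality $T_pW\le W$. Hence the greedy policy is optimal on every on-off channel.

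For the rest of this subsection, fix integers $B,N_e\ge2$, a ratio $\kappa>0$, and an interval $(p-\delta,p+\delta)\subset(0,1)$. Put $q=1-p$. For small $\rho>0$ we take
\begin{equation}\label{eq:regime}
u\sim\text{Bernoulli}(\rho),\qquad l\sim\text{Bernoulli}(\kappa\rho),\qquad\gamma=1-\rho .
\end{equation}
Let $\mathcal C_\rho$ be the set of functions $\sum_h\mu(h)J^*(\cdot,\cdot,h)$. Here the channel ranges over all finite Markov chains with success probabilities in $\{0\}\cup(p-\delta,p+\delta)$, and $\mu$ ranges over all initial distributions. Call $W$ \emph{attainable} if there are $W_\rho\in\mathcal C_\rho$, for all small $\rho$, such that $W_\rho\to W$ pointwise as $\rho\to0$. Finally, let
\[ P_tW(b,e)=\E\,W\big(b+l_t,\min(e+u_t,N_e)\big), \]
where $l_t$ and $u_t$ are independent Poisson variables with means $\kappa t$ and $t$.

\begin{lemma}\label{lem:ops}
The attainable functions are monotone, lie between $0$ and $b+\kappa$, and form a convex set that contains $b+\kappa$. If $W$ is attainable, then so are
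\begin{enumerate}
\item $M_rW$, for every $r\in(p-\delta,p+\delta)$;
\item $(1-\mathrm e^{-t})b+c_t+\mathrm e^{-t}P_tW$, for every $t>0$, where $c_t=\kappa\int_0^tv\,\mathrm e^{-v}dv$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:span}
Let $\mathcal W$ be the set of attainable $W$ that satisfy $T_rW\le W$ for some $r\in(p-\delta,p)$. Every real function of $(b,e)$ is a pointwise limit of linear combinations of constants and members of $\mathcal W$.
\end{lemma}

For $i=1,2$, let $\Omega_i=\{i,\ldots,B\}\times\{i,\ldots,N_e\}$. Let $\mathcal G_i\subseteq\R^{\Omega_i}$ be the closure of
\[ \{\,t\,(W-T_pW)|_{\Omega_i}:\ t\ge0,\ W\text{ attainable}\,\}. \]
By Lemma~\ref{lem:ops}, $\mathcal G_i$ is a closed convex cone. Let $\mathcal H$ be the linear span of the functions
\[ w(b,e)=b-pe\qquad\text{and}\qquad g_z(b,e)=z^b(q+p/z)^e,\quad z>0. \]
Every $g\in\mathcal H$ satisfies $T_pg=g$, and $\mathcal H$ contains the constant $g_1=1$.

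\begin{lemma}\label{lem:jensen}
Let $g\in\mathcal H$, and let $\Phi$ be convex on an interval that contains $g(\Omega_1)$. Then $g$, $-g$ and $(T_p-I)\Phi(g)$ belong to $\mathcal G_2$.
\end{lemma}

The last function in Lemma~\ref{lem:jensen} is a Jensen gap, and it has a simple meaning. Suppose that the advantage in the next slot is $g\in\mathcal H$. A transmission now leaves the mean of $g$ unchanged but makes its value random. The sensor sees the outcome before it decides again, and so it gains $T_pg^+-g^+$, where $g^+=\max(g,0)$.

\subsection{Properties of Optimal Policies}\label{sec:exact}

\begin{theorem}\label{thm:any}
Fix integers $B,N_e\ge2$, numbers $p\in(0,1)$, $\delta>0$ and $\kappa>0$, and any table
\[ \sigma:\{2,\ldots,B\}\times\{2,\ldots,N_e\}\to\{0,1\}. \]
For every sufficiently small $\rho$, with the parameters~\eqref{eq:regime}, there is a finite Markov channel such that
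\begin{enumerate}
\item all its transition probabilities are positive, and all its success probabilities lie in $\{0\}\cup(p-\delta,p+\delta)$;
\item it has a state $h_0$ with $p(h_0)=p$ in which $\sigma(b,e)$ is the unique optimal action, for every $(b,e)$ in the table.
\end{enumerate}
\end{theorem}

For example, the optimal policy can be a checkerboard. Consequently, no property of the value function that holds for all Markov channels can restrict the optimal actions on this rectangle. The theorem holds for every $\delta>0$, whereas the greedy policy is optimal when $\delta=0$. It also holds for every ratio $\kappa$ of data rate to energy rate.

The channels that we construct can have many states, and the margins by which they prefer one action can be small. We therefore turn to policies that are only nearly optimal.

\subsection{Properties of Near-Optimal Policies}\label{sec:approx}

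We return to arbitrary arrival distributions and discount factors. Let $J^*_\epsilon$ be the optimal cost when every $p(h)$ is replaced by $(1-\epsilon)^3p(h)$ and nothing else changes.

\begin{theorem}\label{thm:diag}
Consider any instance of the model of Section~\ref{sec:model} in which some $p(h)$ is positive. Let $\epsilon\in(0,1)$, $m\ge1$ and $L=2m/(\epsilon p_{\min})$, and suppose that $N_e\ge L/\epsilon$. Then some diagonal threshold policy $\pi$, with width $m$ and slopes $s(h)=(1-\epsilon)p(h)$, satisfies
\[ J^\pi(b,e,h)\le J^*_\epsilon(b,e,h)+L\ln(7L/\epsilon)\qquad\text{for all }(b,e,h). \]
\end{theorem}

For backlogs up to $B$, this policy stores at most $(B+N_e)/m+2$ thresholds per channel state. By Theorem~\ref{thm:any}, the exact optimum in one channel state can be any of $2^{(B-1)(N_e-1)}$ tables.

The benchmark $J^*_\epsilon$ can be much larger than $J^*$ when the link is close to capacity and the horizon is long. For moderate horizons we can compare with $J^*$ itself.

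\begin{corollary}\label{cor:plain}
If $N_e>2/p_{\min}$, then some diagonal threshold policy of width $1$ satisfies, in every state,
\[ J^\pi\le J^*+\sqrt{\frac{2}{p_{\min}N_e}}\,\Big(N_e\ln(7N_e)+\frac{3}{1-\gamma}\Big). \]
\end{corollary}

\section{Performance of Threshold Policies}\label{sec:perf}

Section~\ref{sec:curve} shows that the diagonal thresholds need not be monotone from strip to strip, or have any other particular shape. Section~\ref{sec:axis} uses this to compare them with axis thresholds.

\subsection{Shape of the Threshold Curve}\label{sec:curve}

\begin{theorem}\label{thm:curve}
Fix $p\in(0,1)$, a Lipschitz function $\tau:[1,2]\to[0,1]$, and $\xi>0$. There are constants $c,C>0$ such that, for every large $N$, some instance has the following properties.
\begin{enumerate}
\item The arrivals are Bernoulli, $N_e=N$, $1/(1-\gamma)=CN$, $p_{\min}\ge p/2$, and the channel has a state $h_0$ with $p(h_0)=p$.
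\item Start from any $(b,e,h_0)$ with $w:=(b-pe)/N\in[1,2]$, and let $NY$ be the battery level when the channel first leaves $h_0$. Then every policy $\pi$ satisfies
\[ J^\pi(b,e,h_0)-J^*(b,e,h_0)\ \ge\ cN\Big(\E^\pi\big[(Y-\min(e/N,\tau(w)))^2\big]-\xi\Big). \]
\end{enumerate}
\end{theorem}

In words, a near-optimal sensor in state $h_0$ must spend its battery down to about $N\tau(w)$ and then wait. These instances have a number of channel states that grows with $N$, and they end in a permanent outage.

\subsection{Comparison with Axis Thresholds}\label{sec:axis}

\begin{corollary}\label{cor:axis}
There are $c'>0$ and, for every large $N$, an instance with $N_e=N$ in which
\begin{enumerate}
\item every battery threshold policy has $J^\pi\ge J^*+c'N$ at some state where $J^*\le4N$;
\item some diagonal threshold policy has $J^\pi\le J^*+O(\sqrt N\log N)$ at every state.
\end{enumerate}
The same holds, with other instances, for backlog threshold policies.
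\end{corollary}

\section{Conclusion}\label{sec:con}

We studied the DSEHS problem with an unbounded buffer and unit transmission energy. Over the class of all Markov channels, its optimal policies obey no restriction on finite rectangles of states with at least two data packets and two energy packets. With a large battery, a simple structure appears once a small loss of link reliability and an additive error are tolerated: one threshold per diagonal strip suffices. This makes diagonal thresholds a natural policy class for learning. Our counterexamples do not cover i.i.d.\ or birth-death fading, and whether exact battery thresholds hold on such channels is not settled here. Nor do we know whether the scaled benchmark in Theorem~\ref{thm:diag} can be replaced by $J^*$ at the price of an $o(N_e)$ error that is uniform in $\gamma$.

\appendix

\subsection{Proof of Lemma~\ref{lem:basic}}

1) Run two sensors on the same exogenous processes, starting from $b\le b'$ and $e\ge e'$. The first transmits whenever the second does, with the same outcome. If its buffer is empty, it idles and simulates that outcome. Both inequalities then hold in every slot.

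2) $T_rW$ is non-increasing in $r$ because $W$ is non-decreasing in $b$. The operator $T_r$ preserves order, so $T_rT_rW\le T_rW$. For the shifted function, let $b,e\ge1$ and $e'=\min(e+u,N_e)$. Then $e'\ge1$ and $\min(e-1+u,N_e)\ge e'-1$. Hence
\[ T_rW'(b,e)\le T_rW(b+l,e')\le W(b+l,e')=W'(b,e).\]

\subsection{Proof of Lemma~\ref{lem:ops}}

Monotonicity follows from Lemma~\ref{lem:basic}. Never transmitting costs $b+\gamma\kappa$. This gives the upper bound, and a permanent outage shows that $b+\kappa$ is attainable. Disjoint unions of channels show that $\mathcal C_\rho$ is convex.

Let $W_\rho\to W$, where $W_\rho$ comes from a channel with initial distribution $\mu$. Let $P$ be the operator that averages over the arrivals of one slot, as in~\eqref{eq:pds}.

1) Add a state with success probability $r$ whose successor has distribution $\mu$. The optimal cost in that state is $\rho b+\gamma M_rPW_\rho$, which converges to $M_rW$.

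2) Add instead a path of $n=\lfloor t/\rho\rfloor$ outage states that leads to $\mu$. Idling is optimal on this path by monotonicity. The optimal cost at its start is
\[ \rho\sum_{i<n}\gamma^i(b+\kappa\rho i)+\gamma^nP^nW_\rho . \]
The binomial arrival counts converge in law to $l_t$ and $u_t$ and have bounded second moments. Since $0\le W_\rho\le b+\kappa$, the cost converges to the stated function.

\subsection{Proof of Lemma~\ref{lem:span}}

Let $\mathcal L$ be the closure, under pointwise convergence, of the span of $\mathcal W$ and the constants. It contains $b$, because $b+\kappa\in\mathcal W$.

\textbf{Step 1 (invariance).} Let $W\in\mathcal W$. For all $r<p$ close enough to $p$, Lemmas~\ref{lem:basic} and~\ref{lem:ops} give $T_rW=M_rW\in\mathcal W$. Since $T_r$ is affine in $r$, both $T_0W$ and $T_1W$ lie in $\mathcal L$.

The function in Lemma~\ref{lem:ops}.2 also lies in $\mathcal W$, by Lemma~\ref{lem:basic}.2. Hence $P_tW\in\mathcal L$. Differentiating at $t=0$ gives $AW\in\mathcal L$, where
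\[ AW(b,e)=\kappa\big[W(b+1,e)-W(b,e)\big]+W(b,\min(e+1,N_e))-W(b,e). \]
The operators $T_0$, $T_1$ and $A$ are linear, are continuous under pointwise convergence, and map constants to constants. They therefore map $\mathcal L$ into itself.

\textbf{Step 2 (indicators).} Write $\one_{i,j}$ for the indicator of the state $(i,j)$, with $\one_{i,j}=0$ if an index is negative. It suffices to show that $\mathcal L$ contains every $\one_{i,j}$. We have
\begin{equation}\label{eq:A}
A\one_{i,j}=\kappa\one_{i-1,j}+\one_{i,j-1}-\big(\kappa+\mathbb I_{\{j<N_e\}}\big)\one_{i,j}.
\end{equation}
The function $1-(b-T_1b)=\mathbb I_{\{b=0\}}+\mathbb I_{\{e=0\}}-\one_{0,0}$ lies in $\mathcal L$. Its three terms are eigenfunctions of $A$ with eigenvalues $-\kappa$, $-1$ and $-\kappa-1$. Applying $(A+\kappa I)(A+I)$ shows that $\one_{0,0}\in\mathcal L$.

Next, $\one_{1,1}=(T_1-I)\one_{0,0}$, and $\one_{1,j+1}=T_0\one_{1,j}$ for $1\le j<N_e$. Equation~\eqref{eq:A} with $i=1$ then gives $\one_{0,j}\in\mathcal L$ for $j\ge2$. With $(i,j)=(0,2)$ it gives $\one_{0,1}\in\mathcal L$. So all indicators with $i=0$ lie in $\mathcal L$.

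Suppose that the same is true for some $i$. For $1\le j\le N_e$, the function $T_1\one_{i,j-1}$ equals $\one_{i+1,j}$ plus a multiple of $\one_{i,j-1}$, so $\one_{i+1,j}\in\mathcal L$. Applying~\eqref{eq:A} to $\one_{i+1,1}$ then gives $\one_{i+1,0}\in\mathcal L$. Induction on $i$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:jensen}}

\textbf{Step 1 ($\pm g\in\mathcal G_1$).} On $\Omega_1$, define $\partial W(b,e)=W(b,e-1)-W(b-1,e-1)$. Then $(T_r-T_p)W=(p-r)\,\partial W$.

Let $W\in\mathcal W$, and let $r$ be close to $p$, on either side. By Lemmas~\ref{lem:basic} and~\ref{lem:ops}, the function $W_r:=T_r^{N_e}W=M_r^{N_e}W$ is attainable. After $N_e$ transmission opportunities the buffer or the battery is empty, so $T_rW_r=W_r$. Therefore
\[ W_r-T_pW_r=(p-r)\,\partial W_r . \]
Divide by $|p-r|$ and let $r$ tend to $p$ from each side. This gives $\pm\partial T_p^{N_e}W\in\mathcal G_1$.

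The functions $W$ with this last property form a closed linear space that contains the constants. By Lemma~\ref{lem:span}, every function has the property. Taking $W=g_z$ gives
\[ \pm\frac{1-1/z}{q+p/z}\,g_z\in\mathcal G_1 . \]
Thus $\pm g_z\in\mathcal G_1$ for $z\ne1$, and also for $z=1$ by continuity. The derivative of $g_z$ at $z=1$ is $w$. Hence $\pm g\in\mathcal G_1$ for every $g\in\mathcal H$. Restricting to $\Omega_2$ gives $\pm g\in\mathcal G_2$.

\textbf{Step 2 (one more slot).} Let $W$ be attainable with advantage $g=W-T_pW$. Then $M_pW=W-g^+$ is attainable, and its advantage is $g+(T_p-I)g^+$. On $\Omega_2$, this expression depends only on $g|_{\Omega_1}$. It is continuous and positively homogeneous in $g$, so it maps $\mathcal G_1$ into $\mathcal G_2$.

Apply this map to $g\in\mathcal H$ and add $-g$. The result is $(T_p-I)g^+\in\mathcal G_2$. On the finite set $g(\Omega_1)$, the function $\Phi(t)$ agrees with an affine function plus a non-negative combination of functions $(t-t_i)^+$. The operator $T_p-I$ annihilates affine functions of $g$, and each $g-t_i$ lies in $\mathcal H$. Hence $(T_p-I)\Phi(g)\in\mathcal G_2$.

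\subsection{Proof of Theorem~\ref{thm:any}}

Decrease $\delta$ so that $(p-\delta,p+\delta)\subset(0,1)$. We first show that $\mathcal G_2=\R^{\Omega_2}$.

A transmission adds $p-f$ to $w$, so $(T_p-I)w^2=pq$ on $\Omega_2$. Fix $\nu\in\R$. For large $K$, the function $Kt^2-\mathrm e^{\nu t}$ is convex on a bounded interval containing $w(\Omega_1)$. Lemma~\ref{lem:jensen} gives $Kpq-(T_p-I)\mathrm e^{\nu w}\in\mathcal G_2$. Constants of either sign belong to $\mathcal G_2$, so
\[ -(T_p-I)\mathrm e^{\nu w}\in\mathcal G_2 . \]
Lemma~\ref{lem:jensen} also gives $(T_p-I)\mathrm e^{\nu w+tg_z}\in\mathcal G_2$ for every real $t$. Add these two functions, divide by $|t|$, and let $t$ tend to $0$ from each side. We obtain
\[ \pm(T_p-I)\big(\mathrm e^{\nu w}g_z\big)\in\mathcal G_2\qquad(\nu\in\R,\ z>0). \]
Now $\mathrm e^{\nu w}g_z=x^by^e$, where $x=z\mathrm e^{\nu}$ and $y=(q+p/z)\mathrm e^{-p\nu}$. The Jacobian determinant of $(\ln z,\nu)\mapsto(\ln x,\ln y)$ is $p/(qz+p)-p$, which is nonzero for $z\ne1$. So the pairs $(x,y)$ cover a nonempty open set. A polynomial that vanishes on an open set is zero, so these functions $x^by^e$ span $\R^{\Omega_1}$.

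The map $T_p-I:\R^{\Omega_1}\to\R^{\Omega_2}$ is onto, since $(T_p-I)W=G$ can be solved for $W$ in increasing order of $e$. Hence $\mathcal G_2=\R^{\Omega_2}$.

In particular, some attainable $W$ has an advantage that is positive where $\sigma=1$ and negative where $\sigma=0$. Let $W_\rho\to W$, with initial distribution $\mu$. Add a state $h_0$ with success probability $p$ whose successor has distribution $\mu$. Then
\[ (1-\gamma)\pds V^*(\cdot,\cdot,h_0)=\gamma PW_\rho\to W . \]
For every small $\rho$, the advantage in state $h_0$ therefore has the required strict signs on $\Omega_2$.

Finally, fix such a $\rho$. The value $V^*(b,e,h)$ is continuous in $P^h$, because it is a limit of finite-horizon values that is uniform in $P^h$. A small perturbation makes all transition probabilities positive and preserves the signs.

\subsection{Proof of Theorem~\ref{thm:diag}}

We solve a convex auxiliary problem, smooth its value function, and read the thresholds from the gradient. Note that $L\ge2$ and that $N':=(1-\epsilon)N_e\le N_e-L$.

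\textbf{Step 1 (auxiliary problem).} The auxiliary state is $(x,y,h)$, with $x\in[-\infty,\infty)$ and $y\ge0$. An action $a\in[0,\min(1,y)]$ moves $(x,y)$ to $(x-s(h)a,\,y-a)$. The arrivals then act by
\[ x\mapsto\psi_l(x)=l+L\ln\big(\mathrm e^{x/L}+2\,\mathbb I_{\{l\ge1\}}\big),\qquad y\mapsto\min(y+u,N'). \]
The cost per slot is $L\ln(1+\mathrm e^{x/L})$, which is at least $\max(x,0)$. Since $\max(x,0)$ grows by a bounded amount per slot, value iteration from zero converges locally uniformly in $(\mathrm e^{x/L},y)$. Its limit $F$ is at most the cost of any feasible policy, and it satisfies
\begin{align*}
F(x,y,h)&=L\ln(1+\mathrm e^{x/L})+\min_a\pds F(x-s(h)a,\,y-a,\,h),\\
\pds F(x,y,h)&=\gamma\,\E\,F\big(\psi_l(x),\min(y+u,N'),h'\big).
\end{align*}
Value iteration preserves the following properties, so $F$ and $\pds F$ have them.
\begin{itemize}
\item They are continuous, non-decreasing in $x$ and non-increasing in $y$.
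\item They are jointly convex in $(x,y)$ for finite $x$. Indeed, the cost and $\psi_l$ are convex, $\min(y+u,N')$ is concave, and the feasible pairs $(y,a)$ form a convex set.
\item They are concave in $\mathrm e^{x/L}$. Indeed, the cost is concave in this variable, both moves are affine in it, and the feasible actions do not depend on it.
\end{itemize}

\textbf{Step 2 (smoothing).} Let $\chi(k)$ equal $L/2-k$ for $k\le0$, $(L-k)^2/(2L)$ for $0\le k\le L$, and $0$ for $k\ge L$. This function is convex and non-increasing, and $\chi'$ is $1/L$-Lipschitz. For $(b,e)\in\R^2$, define
\[ U(b,e,h)=\min_{y\ge0}F\big(b+\chi(e-y),y,h\big),\qquad \pds U(b,e,h)=\min_{y\ge0}\pds F\big(b+\chi(e-y),y,h\big). \]
The minima are attained, since the objectives tend to infinity with $y$. Both functions are convex in $(b,e)$.

Fix $h$ and omit it from the notation. At a point $(b,e)$, let $y$ attain the minimum for $\pds U$. Put $k=e-y$ and $\vartheta=-\chi'(k)\in[0,1]$. As a function of $\mathrm e^{x/L}$, $\pds F(x,y)$ is concave and unbounded above, so it lies below a tangent line of positive slope. Hence there is $\alpha>0$ such that, for all $(v_1,v_2)\in\R^2$,
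\begin{equation}\label{eq:touch}
\pds U(b+v_1,e+v_2)\le\pds F\big(b+v_1+\chi(k+v_2),y\big)\le\pds U(b,e)+\alpha L\Big(\mathrm e^{(v_1+\chi(k+v_2)-\chi(k))/L}-1\Big).
\end{equation}
The convex function $\pds U$ is thus touched from above by a differentiable function. So it is differentiable at $(b,e)$, with gradient $\alpha(1,-\vartheta)$. If $e=0$, then $k\le0$ and $\vartheta=1$.

Next take the minimizer for $U(b,e)$ and the minimizing action $a$ in the equation for $F$. The action lowers $e$ and $y$ by the same amount. Using convexity for the second inequality, we get
\begin{equation}\label{eq:lower}
U(b,e)\ge b+\pds U(b-sa,e-a)\ge b+\pds U(b,e)-\alpha(s-\vartheta)^+ .
\end{equation}

\textbf{Step 3 (behavior along a strip).} Let $z_i=(b_i,e_i)$, $i=1,2$, lie in the same strip, with $e_1\le e_2$. Let $\alpha_i$, $k_i$ and $\vartheta_i$ be the quantities of Step~2 at $z_i$. We claim that
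\begin{equation}\label{eq:strip}
\vartheta_1<s\quad\Longrightarrow\quad\vartheta_2\le s+\frac{m}{2L}.
\end{equation}
Assume that $\vartheta_1<s<\vartheta_2$, since otherwise there is nothing to prove. Put
\[ G_i=\alpha_i(1,-\vartheta_i),\qquad o_i=\big(L\ln\alpha_i-\chi(k_i),\,k_i\big),\qquad\Psi(d,k)=L\,\mathrm e^{(d+\chi(k))/L}. \]
Then~\eqref{eq:touch} reads $\pds U(z_i+v)\le\pds U(z_i)+\Psi(o_i+v)-\Psi(o_i)$. Take $v=o_j-o_i$ with $j\neq i$, and bound the left side from below by the tangent plane at $z_j$. Adding the two resulting inequalities gives
\begin{equation}\label{eq:coco}
(G_2-G_1)\cdot(z_2-z_1)\ge(G_2-G_1)\cdot(o_2-o_1).
\end{equation}
Write $z_2-z_1=t(s,1)+(d,0)$, where $t\ge0$ and $|d|<m$. The left side of~\eqref{eq:coco} is
\[ t\big[\alpha_2(s-\vartheta_2)-\alpha_1(s-\vartheta_1)\big]+d(\alpha_2-\alpha_1)\le m|\alpha_2-\alpha_1| . \]
The right side is
\[ L(\alpha_2-\alpha_1)\ln\frac{\alpha_2}{\alpha_1}+\sum_{i\ne j}\alpha_i\big[\chi(k_j)-\chi(k_i)-\chi'(k_i)(k_j-k_i)\big]. \]
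Each bracket is at least $\frac L2(\vartheta_2-\vartheta_1)^2$, because $\chi$ is convex and $\chi'$ is $1/L$-Lipschitz. Put $\omega=|\alpha_2-\alpha_1|/(\alpha_1+\alpha_2)$, so that $|\ln(\alpha_2/\alpha_1)|\ge2\omega$. Dividing by $\alpha_1+\alpha_2$ gives
\[ \tfrac L2(\vartheta_2-\vartheta_1)^2\le m\omega-2L\omega^2\le\frac{m^2}{8L}. \]
This proves~\eqref{eq:strip}.

\textbf{Step 4 (the policy).} Let $\tau_h(j)$ be the smallest battery level among the states of strip $j$ that have $b\ge1$ and $\vartheta<s$. If there is no such state, let $\tau_h(j)=\infty$. We have $\tau_h(j)\ge1$, since $\vartheta=1$ at $e=0$. Call the resulting policy $\pi$. When $\pi$ idles with $b\ge1$, we have $\vartheta\ge s$. When it transmits, we have $p(h)>0$, and~\eqref{eq:strip} gives $\vartheta\le s+m/(2L)$.

On the sensor's state space, set $(R,\pds R)=(U,\pds U)$ for $b\ge1$. For $b=0$, set $R(0,e,h)=F(-\infty,e,h)$ and $\pds R(0,e,h)=\pds F(-\infty,e,h)$. We show that, with $a=\pi(b,e,h)$,
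\begin{align}
\pds R(b,e,h)&\ge\gamma\,\E\,R\big(b+l,\min(e+u,N_e),h'\big),\label{eq:sup1}\\
R(b,e,h)&\ge b+\E\,\pds R(b-f,e-a,h).\label{eq:sup2}
\end{align}
Since $R\ge0$, iterating these inequalities gives $V^\pi\le R$.

For~\eqref{eq:sup1}, put $e'=\min(e+u,N_e)$. If $b\ge1$, take $y$ and $k$ from Step~2 and put $y'=\min(y+u,N')$. Then $e'-y'\ge\min(k,L)$, so
\[ \psi_l(b+\chi(k))\ge b+l+\chi(k)\ge b+l+\chi(e'-y'), \]
and~\eqref{eq:sup1} follows from the definition of $U$. If $b=0$, put $y'=\min(e+u,N')\le e'$. For $l=0$, use monotonicity in $y$. For $l\ge1$, use $\psi_l(-\infty)=l+L\ln2\ge l+\chi(e'-y')$.

For~\eqref{eq:sup2} there are three cases.

\emph{Case 1 ($b=0$).} Monotonicity in $y$ gives $F(-\infty,e)=\pds F(-\infty,e)$.

\emph{Case 2 ($b\ge1$ and $\pi$ idles).} Here $\vartheta\ge s$, so~\eqref{eq:lower} is the required inequality.

\emph{Case 3 ($\pi$ transmits).} Write $p=p(h)$. Since $p\ge s+2m/L$ and $m\ge1$,
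\begin{equation}\label{eq:slack}
\vartheta-p+\frac{3}{2L}\le\vartheta-s-\frac{m}{2L}\le-(s-\vartheta)^+ .
\end{equation}
In particular, $\vartheta\le1-3/(2L)$. This forces $k\ge1$, that is, $y\le e-1$. Therefore
\[ \pds R(b-f,e-1)\le\pds F\big(b-f+\chi(k-1),y\big). \]
For $b-f\ge1$ this follows from the definition of $\pds U$, and for $b-f=0$ from monotonicity. Let $\zeta=\chi(k-1)-\chi(k)$. Then $0\le\zeta\le1$ and $\zeta\le\vartheta+1/(2L)$. By~\eqref{eq:touch} and the bound $\mathrm e^t\le1+t+t^2$ for $|t|\le1$,
\[ \E\,\pds R(b-f,e-1)\le\pds U(b,e)+\alpha\Big(\zeta-p+\frac1L\Big)\le\pds U(b,e)-\alpha(s-\vartheta)^+ . \]
The last step uses~\eqref{eq:slack}. Together with~\eqref{eq:lower}, this proves~\eqref{eq:sup2}.

\textbf{Step 5 (comparison with $J^*_\epsilon$).} Taking $y=e$ shows that $R(b,e,h)\le F(b+L/2,e,h)$. We bound the right side by exhibiting a policy for the auxiliary problem.

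Run an optimal policy on the less reliable link from $(b,e,h)$. Let $\bar a^n$, $\bar b^n$ and $\bar e^n$ be the conditional means of its action, backlog and battery level, given the exogenous processes. By causality, they depend only on the exogenous history observed by slot $n$. Linearity and Jensen's inequality give
\[ \bar b^{n+1}=\bar b^n-(1-\epsilon)^3p(h^n)\bar a^n+l^n\ge l^n,\qquad\bar a^n\le\min(1,\bar e^n),\qquad\bar e^{n+1}\le\min(\bar e^n-\bar a^n+u^n,N_e). \]
Start the auxiliary system at $(b+L/2,e,h)$ and use the actions $(1-\epsilon)\bar a^n$. By induction, $y^n\ge(1-\epsilon)\bar e^n$, so these actions are feasible. In each slot the auxiliary service $(1-\epsilon)^2p(h^n)\bar a^n$ is at least $1+\epsilon$ times the service in the recursion for $\bar b$.

Fix $n$. For each $j<n$ with $l^j\ge1$, let $A_j=l^j+\dots+l^{n-1}$, and let $S_j$ be the auxiliary service in slots $j+1,\ldots,n-1$. Include also the index $j=-1$, with $A_{-1}=b+l^0+\dots+l^{n-1}$ and $S_{-1}$ defined in the same way. Unrolling the affine recursion for $\mathrm e^{x/L}$ gives
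\[ \mathrm e^{x^n/L}\le2\sum_j\mathrm e^{(A_j-S_j)/L}. \]
The recursion for $\bar b$ gives $S_j\ge(1+\epsilon)(A_j-\bar b^n)^+$. Hence
\[ A_j-S_j\le\bar b^n-\epsilon\,|A_j-\bar b^n| . \]
The $A_j$ with $j\ge0$ are distinct integers, and $\sum_{i\in\mathbb Z}\mathrm e^{-\epsilon|i-\bar b^n|/L}\le1+2L/\epsilon$. Therefore
\[ 1+\mathrm e^{x^n/L}\le(5+4L/\epsilon)\,\mathrm e^{\bar b^n/L}\le(7L/\epsilon)\,\mathrm e^{\bar b^n/L}. \]
The auxiliary cost in slot $n$ is thus at most $\bar b^n+L\ln(7L/\epsilon)$. Taking expectations and summing with weights $(1-\gamma)\gamma^n$ completes the proof.

\subsection{Proof of Corollary~\ref{cor:plain}}

A sensor on the less reliable link can simulate the optimal policy of the original link. To do so, it treats each of its failures as a success with the appropriate conditional probability. Its backlog is then at least the simulated one, so its actions are feasible. In slot $n$ the expected difference is at most $3\epsilon n$. Hence $J^*_\epsilon\le J^*+3\epsilon/(1-\gamma)$.

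Now apply Theorem~\ref{thm:diag} with $m=1$ and $\epsilon=\sqrt{2/(p_{\min}N_e)}$, for which $L=\epsilon N_e$.

\subsection{Proof of Theorem~\ref{thm:curve}}

We choose $\delta\le\min(p,1-p)/2$ small, then $\rho<1/4$ small, then $N$ large. The constants in $O(\cdot)$ depend only on $p$ and $\tau$. The terms $o(\cdot)$ refer to $N\to\infty$ and are uniform in the policy and the initial state.

\textbf{Step 1 (the instance).} For large $K$, the functions
\[ D_\pm(w)=\frac w3\mp\frac{1-p-\tau(w)}{2K} \]
are increasing on $[1,2]$ and take values in $(0,1)$. Extend them to Lipschitz distribution functions of laws on $[1/2,3]$. Put $\varphi_\pm(w)=\int(w-\theta)^+dD_\pm(\theta)$, so that $\varphi_\pm'=D_\pm$.

Take $u\sim\text{Bernoulli}(\rho)$, $l\sim\text{Bernoulli}(\rho^2)$ and $\gamma=1-\rho^2/N$. The channel leaves $h_0$ with probability $\sqrt\rho/N$ in each slot. It then enters one of three branches, with probabilities proportional to $K$, $K$ and $\delta$.
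\begin{itemize}
\item In the first two branches, the success probability is $r=p\pm\delta$ for $\lceil\theta N/(r\rho)\rceil$ slots, where $\theta\sim D_\pm$.
\item In the third branch, the success probability is $1$ for a number of slots that is uniform on $\{1,\ldots,N\}$.
\end{itemize}
The channel state records the branch and the number of slots left. A permanent outage follows. Let $n_*$ be the slot in which it begins.

\textbf{Step 2 (reduction to the final backlog).} Every policy satisfies
\[ J^\pi=b+\gamma N-\E\sum_n\gamma^{n+1}f^n . \]
We have $b\le3N$ and $\E\,n_*^2=O(N^2/\rho^2)$. Deliveries occur only before $n_*$, when $1-\gamma^{n+1}\le\rho^2n_*/N$. Their number is at most $b$ plus the number of data arrivals before $n_*$, and the latter has conditional mean $\rho^2n_*$. It follows that
\[ J^\pi=N+\E\,b^{n_*}+O(\rho N). \]

\textbf{Step 3 (value of the branches).} Suppose that one of the first two branches is entered with backlog $xN$ and battery level $yN$, and that it lasts $n$ slots. Any policy delivers at most $r(yN+\rho n)$ packets in expectation. So its expected final backlog is at least $N(x-ry-\theta)^+-1$.

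The greedy policy nearly attains this bound. With an inexhaustible queue it would lose no harvested energy. Since $n\ge2N$, it would also end with at most one energy packet, with probability $1-o(1)$. Its number of deliveries $S$ would therefore satisfy $\E|S-r(yN+\rho n)|=o(N)$. With the actual queue, its final backlog is at most $(xN-S)^+$ plus the data arrivals.

In the third branch with $tN$ slots, the smallest expected final backlog is similarly $N(x-\min(y,t))^++O(\rho N)$, and the greedy policy attains this estimate.

Averaging over the branches, the smallest expected final backlog is $N\Phi(x,y)+O(\rho N)+o(N)$, where
\[ (2K+\delta)\Phi(x,y)=K\varphi_+\big(x-(p+\delta)y\big)+K\varphi_-\big(x-(p-\delta)y\big)+\delta\int_0^1\big(x-\min(y,t)\big)^+dt . \]
Let $x=w+py$, with $w\in[1,2]$ and $y\in[0,1]$. The integral equals $w-(1-p)y+y^2/2$. The first two terms sum to
\[ K\varphi_+(w)+K\varphi_-(w)+\delta y\big(1-p-\tau(w)\big)+O(\delta^2). \]
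So, with $c=\delta/(4K+2\delta)$ and a function $c_0$ of $w$ alone,
\begin{equation}\label{eq:Phi}
\Phi(w+py,y)=c_0(w)+c\,\big(y-\tau(w)\big)^2+O(c\delta).
\end{equation}

\textbf{Step 4 (the sojourn in $h_0$).} Let $(NX,NY)$ be the backlog and battery level when the channel leaves $h_0$. Let $\Gamma$ be the number of data and energy packets that arrive during the sojourn. Apart from these arrivals, $b-pe$ changes by a martingale. Its variance is at most the expected number of transmissions, which is at most $N+\E\,\Gamma$. Hence, under every policy,
\begin{equation}\label{eq:sojourn}
\E\,\Gamma\le2\sqrt\rho\,N,\qquad\E|X-pY-w|\le2\sqrt\rho+o(1),\qquad\Pr(\text{sojourn}<N)\le\sqrt\rho .
\end{equation}
Since $\Phi$ is $1$-Lipschitz in $x$, Steps~2 and~3 give
\[ J^\pi/N\ge1+c_0(w)+c\,\E\big(Y-\tau(w)\big)^2-O(c\delta+\sqrt\rho)-o(1). \]
The matching upper bound holds for policies that are greedy after the sojourn.

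Put $y^*=\min(e/N,\tau(w))$. Consider the policy that transmits in the first $\lfloor e-Ny^*\rfloor$ slots of the sojourn, idles in the rest, and is greedy afterwards. It has $\E|Y-y^*|=O(\sqrt\rho)+o(1)$. On the other hand, every policy has $Y\le(e+\Gamma)/N$, which implies
\[ \big(Y-\tau(w)\big)^2-\big(y^*-\tau(w)\big)^2\ge(Y-y^*)^2-2\Gamma/N . \]
Therefore
\[ (J^\pi-J^*)/N\ge c\,\E(Y-y^*)^2-O(c\delta+\sqrt\rho)-o(1). \]
Choosing $\delta$, $\rho$ and $N$ in this order makes the error terms at most $c\,\xi$. The theorem follows with $C=\rho^{-2}$.

\subsection{Proof of Corollary~\ref{cor:axis}}

We use the instances of Theorem~\ref{thm:curve} with $p=1/2$, a small absolute constant $\xi$, and $3\sqrt\rho\le\xi$. Part~2 follows from Corollary~\ref{cor:plain}. At the initial states below, $J^*\le b+N\le4N$. We omit rounding to integers.

Put $c'=c\,\xi$. If a policy has $J^\pi<J^*+c'N$ at one of these initial states, then
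\begin{equation}\label{eq:close}
\E(Y-y^*)^2\le2\xi
\end{equation}
from that state. We show that a threshold policy violates~\eqref{eq:close} from one of two initial states.

\textbf{Case 1 (battery thresholds).} Take $\tau=1$ on $[1,\frac32]$ and $\tau=0$ on $[\frac{25}{16},2]$. Start from $(b_1,N/2)$, where $b_1=29N/16$. Here $w=25/16$ and $y^*=0$. By~\eqref{eq:sojourn}, \eqref{eq:close} and Markov's inequality, with positive probability
\[ Y\le\tfrac1{10},\qquad\Gamma\le\tfrac N{10},\qquad|X-pY-w|\le\tfrac1{20}. \]
On this event the battery never exceeds $0.6N$ during the sojourn, and the backlog falls by more than $N/8$. The backlog falls by at most one per slot. So for every $b\in(b_1-N/8,\,b_1]$, the policy transmits in $h_0$ at some battery level at most $0.6N$. Being a battery threshold policy, it also transmits at all higher levels.

Now start from $(b_1-N/16,\,N)$. Here $w=5/4$ and $y^*=1$. For $N/18$ slots the backlog stays in the above range and the battery stays above $0.6N$. The policy therefore transmits in each of these slots, as long as the sojourn lasts. By~\eqref{eq:sojourn}, $Y\le1-1/40$ with probability at least $1/2$. This contradicts~\eqref{eq:close} when $\xi$ is small.

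\textbf{Case 2 (backlog thresholds).} Take $\tau(w)=w-1$. Start from $(3N/2,\,N)$, where $y^*=0$. With positive probability, the battery falls below $N/2$ during the sojourn while the backlog stays below $7N/4$. So for every $e>N/2$, the policy transmits in $h_0$ whenever $b\ge7N/4$.

Now start from $(5N/2,\,N)$, where $y^*=1$. The policy transmits in each of the first $N/2$ slots of the sojourn. Hence $Y\le3/4$ with probability at least $1/2$, which again contradicts~\eqref{eq:close}.

\end{document}
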